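# On the Limits of Equivalence Between Vector and Matrix Lifting in Quadratic Matrix Programming

Claude

*Autonomous unpublished manuscript*

A quadratic program in an $n\times r$ matrix $X$ has a *vector-lifting* semidefinite relaxation of order $nr+1$. Ding, Ge, and Wolkowicz showed that a smaller *matrix lifting* gives the same bound if all Hessians are Kronecker sums and the dual is strictly feasible. We remove strict feasibility, allow in addition all products of row or column sums with linear forms, and prove a converse. Let $n,r\ge4$, and take a linear space of quadratic forms that is invariant under row and column permutations and contains $\|X\|_F^2$ and $\|Xe\|^2+\|X^Te\|^2$. Either it lies in one of three explicit spaces, or every lifting equivalent to vector lifting has a block of order at least $(n-1)(r-1)/16$. For each of the three spaces we give an equivalent lifting of the least possible block order, which is $O(n+r)$. We also prove lower bounds of order $nr$ for equality-constrained relaxations of binary and quadratic assignment problems with a suitable fixed quadratic part and a varying linear cost.

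*Key words:* semidefinite programming relaxations; quadratic matrix programming; semidefinite extension degree; quadratic assignment

*MSC subject classification:* Primary: 90C20, 90C22; secondary: 90C26, 90C27

## 1. Introduction

We study when the standard semidefinite programming (SDP) relaxation of a quadratic program with an $n\times r$ matrix variable can be replaced by a much smaller one without changing the bound. Vector lifting applies to every such program and uses a semidefinite block of order $nr+1$. Matrix lifting uses blocks of order $O(n+r)$ but needs structured data.

The choice matters in assignment and partitioning problems, where bounds must be computed many times. For the quadratic assignment problem (QAP), Zhao et al. [15] developed vector liftings, and Ding and Wolkowicz [4] proposed a cheaper matrix lifting. For graph bisection, Sotirov [13] found a relaxation of order $n$ that matches a vector lifting. When no such reformulation is known, one would like to know whether any can exist.

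**1.1. Preliminaries.** Write $\mathcal S^n$ for the symmetric matrices of order $n$, $A\cdot B=\operatorname{trace}A^TB$, $e$ for the all-ones vector, and $x=\operatorname{vec}(X)$. We identify $H\in\mathcal S^{nr}$ with the form $x^THx$. A *class* is a linear subspace $\mathcal L\subseteq\mathcal S^{nr}$. Its instances are the quadratic matrix programs (QMP)

$$
\min\{x^TH_0x+2c_0^Tx+\beta_0:\ x^TH_jx+2c_j^Tx+\beta_j\le0,\ j=1,\dots,m\},
$$

with $m\ge0$, all $H_j\in\mathcal L$, and arbitrary $c_j,\beta_j$. The vector-lifting relaxation is

$$
(\mathrm{VSDR})\qquad \min\{H_0\cdot Y+2c_0^Tx+\beta_0:\ H_j\cdot Y+2c_j^Tx+\beta_j\le0\ \ \forall j,\ \ Y\succeq xx^T\}.
$$

Beck [2] introduced the class of forms $\operatorname{trace}(X^TQX)$ and compared its two liftings. Ding et al. [5] considered the larger class of *Kronecker sums*,

$$
\mathcal L_2=\{I_r\otimes Q+P\otimes I_n:\ Q\in\mathcal S^n,\ P\in\mathcal S^r\},
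$$

whose instances they call $\mathrm{QMP}_2$. Their matrix lifting $\mathrm{MSDR}_2$ replaces such a form by $Q\cdot Y_1+P\cdot Y_2$, where

$$
Y_1\succeq XX^T,\qquad Y_2\succeq X^TX,\qquad \operatorname{trace}Y_1=\operatorname{trace}Y_2. \tag{1}
$$

Their main result [5, Theorem 3.1] says that VSDR and $\mathrm{MSDR}_2$ have equal values if the dual of VSDR is strictly feasible. They also ask which other nonchordal patterns permit such a reduction, and whether efficient matrix liftings exist for objectives such as that of QAP.

We improve their theorem in three steps.

- We prove the equivalence with no constraint qualification, for Kronecker sums with an arbitrary border (Theorem 2.1).
- For $n,r\ge4$, we treat all permutation-invariant classes that contain $\|X\|_F^2$ and $\|Xe\|^2+\|X^Te\|^2$. Each either lies in one of three classes, whose least block orders we compute exactly, or needs blocks of order $\Omega(nr)$. This is our main result (Theorem 3.1).
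- For suitable fixed quadratic parts, blocks of order $\Omega(nr)$ are needed to reproduce the vector-lifting bound for all linear costs. We show this for binary $\mathrm{QMP}_2$ and for the equality-constrained relaxations of QAP (§3.2).

Later work on QMP includes conditions under which the relaxation solves the original problem (Wang and Kılınç-Karzan [14]), which is a different question. It also includes reductions for block-diagonal Hessians (Cory-Wright and Pauphilet [3, Theorem 3]). We know of no earlier converse to the equivalence in [5].

Several of our tools are borrowed. Joining two marginals by their tensor product is standard in probability and quantum information. Two of our liftings use chordal completion (Grone et al. [10], Fukuda et al. [7]). All lower bounds are reductions to a theorem of Averkov [1], who built on Fawzi [6], and they use general facts from Scheiderer [12]. Representing sums of squares by their sampled values is familiar from Löfberg and Parrilo [11].

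**1.2. Outline.** Section 2 constructs the small liftings. Section 3 proves the classification and then turns to fixed data, with QAP in §3.2.2. Section 4 lists what remains open.

## 2. Quadratic matrix programming: Bordered problems

**2.1. Equivalence without a constraint qualification.** Let the variables be $T\in\mathbb R^{p\times q}$ and $w\in\mathbb R^k$, with $w_1=1$. In a *bordered problem*, the objective and constraint functions are quadratic forms in $(w,\operatorname{vec}T)$ with matrices

$$
\begin{bmatrix}K_0&K^T\\K&I_q\otimes Q+P\otimes I_p\end{bmatrix},
$$

where $K_0$ and $K$ are arbitrary. The case $k=1$ is $\mathrm{QMP}_2$. Vector lifting uses

$$
Z=\begin{bmatrix}Z_0&M^T\\M&Y\end{bmatrix}\succeq0,\qquad (Z_0)_{11}=1.
$$

Split $Y$ into $p\times p$ blocks $Y^{jl}$, and put

$$
Y_1=\operatorname{bdiag}Y:=\sum_jY^{jj},\qquad Y_2=\operatorname{odiag}Y:=(\operatorname{trace}Y^{jl})_{j,l}. \tag{2}
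$$

The lifted functions are then $K_0\cdot Z_0+2K\cdot M+Q\cdot Y_1+P\cdot Y_2$.

The rows of $M$ correspond to the entries of $T$. Let $M_{:j}\in\mathbb R^{p\times k}$ and $M_{i:}\in\mathbb R^{q\times k}$ collect those for column $j$ and row $i$ of $T$, respectively. Our matrix lifting keeps the lifted functions and $(Z_0)_{11}=1$. It drops $Y$ and requires

$$
\begin{gathered}
\begin{bmatrix}Z_0&M_{:j}^T\\M_{:j}&S_j\end{bmatrix}\succeq0\quad(j\le q),\qquad
\begin{bmatrix}Z_0&M_{i:}^T\\M_{i:}&S_i'\end{bmatrix}\succeq0\quad(i\le p),\\
Y_1=\sum_jS_j,\qquad Y_2=\sum_iS_i',\qquad \operatorname{trace}Y_1=\operatorname{trace}Y_2 .
\end{gathered} \tag{3}
$$

**Theorem 2.1.** *A tuple $(Z_0,M,Y_1,Y_2)$ arises through (2) from some $Z\succeq0$ if and only if (3) holds for some $S_j,S_i'$. Hence the two relaxations of a bordered problem have the same value in $[-\infty,+\infty]$, and one attains it if and only if the other does.*

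*Proof.* Given $Z\succeq0$, let $S_j$ and $S_i'$ be the principal submatrices of $Y$ for column $j$ and row $i$ of $T$. Then (3) holds.

Conversely, assume (3). By the Schur complement criterion, $Z_0\succeq0$, every row of $M$ lies in the range of $Z_0$, and

$$
S_j\succeq M_{:j}Z_0^\dagger M_{:j}^T,\qquad S_i'\succeq M_{i:}Z_0^\dagger M_{i:}^T,
$$

where $\dagger$ denotes the pseudoinverse. Put $Y_0=MZ_0^\dagger M^T$. Summing these inequalities gives

$$
\Delta_1:=Y_1-\operatorname{bdiag}Y_0\succeq0,\qquad \Delta_2:=Y_2-\operatorname{odiag}Y_0\succeq0. \tag{4}
$$

Both matrices have trace $\tau=\operatorname{trace}Y_1-\operatorname{trace}Y_0$. If $\tau=0$, both vanish and we take $Y=Y_0$. Otherwise take

$$
Y=Y_0+\tau^{-1}\Delta_2\otimes\Delta_1 .
$$

Since $\operatorname{bdiag}(\Delta_2\otimes\Delta_1)=\tau\Delta_1$ and $\operatorname{odiag}(\Delta_2\otimes\Delta_1)=\tau\Delta_2$, equation (2) holds. Finally, $Y\succeq Y_0$ gives $Z\succeq0$. □

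**Corollary 2.1.** *For every instance of $\mathrm{QMP}_2$, the map (2) sends the feasible set of VSDR onto that of $\mathrm{MSDR}_2$ and preserves the objective.*

*Proof.* For $k=1$ we have $Y_0=xx^T$, so (4) and the trace equation are exactly (1). The construction of $Y$ used only these conditions. □

**2.2. Three classes with small liftings.** Let $n,r\ge4$. Write $E_n=e^\perp\subset\mathbb R^n$ and

$$
W=\{X:\ Xe=0,\ X^Te=0\}\cong E_r\otimes E_n .
$$

Let $\mathcal N$ be the space of forms that vanish on $W$. It is spanned by the products of a row or column sum of $X$ with a linear form. Define

$$
\begin{aligned}
\mathcal L_K&=\mathcal L_2+\mathcal N,\\
\mathcal L_C&=\Big\{\textstyle\sum_jX_{:j}^TQ_jX_{:j}:\ Q_j\in\mathcal S^n\Big\}+\mathcal N,\\
\mathcal L_R&=\Big\{\textstyle\sum_iX_{i:}P_iX_{i:}^T:\ P_i\in\mathcal S^r\Big\}+\mathcal N .
\end{aligned}
$$

For $n=r$, the dimension of $\mathcal L_K$ is of order $n^3$, while that of $\mathcal L_2$ is of order $n^2$.

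**Proposition 2.1.** *On $\mathcal L_K$, $\mathcal L_C$, and $\mathcal L_R$, VSDR has an exact reformulation with at most $n+r-2$ semidefinite blocks, of order at most*

$$
n+r+\max\{n,r\}-1,\qquad 3n+r-2,\qquad n+3r-2,
$$

*respectively.*

*Proof.* Homogenize with a variable $x_0$. Let $w\in\mathbb R^{n+r}$ consist of $x_0$, the $n$ row sums, and the first $r-1$ column sums. Let the columns of $U$ and $V$ be bases of $E_n$ and $E_r$, and put $T=U^\dagger X(V^\dagger)^T$. If $w=0$, then $x_0=0$ and $X=UTV^T\in W$. By a dimension count, $(x_0,X)\mapsto(w,T)$ is therefore a linear bijection. It acts on the lifted matrix by congruence and does not change VSDR.

For $\mathcal L_K$, take both bases orthonormal. At $w=0$, each form in the class becomes the Kronecker sum in $T$ with matrices $U^TQU$ and $V^TPV$. Theorem 2.1 applies with $k=n+r$, $p=n-1$, and $q=r-1$.

For $\mathcal L_C$, let the columns of $V$ be the differences $e_j-e_{j+1}$ of unit vectors. Let $t_1,\dots,t_{r-1}$ be the columns of $T$, and put $t_0=t_r=0$. At $w=0$, the forms in the class become

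$$
\sum_{j=1}^r(t_j-t_{j-1})^T\tilde Q_j(t_j-t_{j-1}),\qquad \tilde Q_j\in\mathcal S^{n-1}\text{ arbitrary}. \tag{5}
$$

Thus only the principal submatrices indexed by $(w,t_j,t_{j+1})$, $1\le j\le r-2$, enter the lifted functions. This pattern is chordal. A partial matrix with a chordal pattern has a positive semidefinite completion if its fully specified principal submatrices are positive semidefinite [10, Theorem 7]. So these $r-2$ blocks, of order $n+r+2(n-1)$, suffice. Transposing $X$ handles $\mathcal L_R$. □

**Example 2.1 (Packing constraints).** Suppose an instance of $\mathrm{QMP}_2$ includes $X\ge0$, $Xe\le e$, and $X^Te\le b$. A standard way to strengthen the relaxation is to add the products

$$
X_{ij}\big(1-(Xe)_l\big)\ge0,\qquad X_{ij}\big(b_l-(X^Te)_l\big)\ge0 .
$$

Their quadratic parts lie outside $\mathcal L_2$ but in $\mathcal N$. The strengthened bound can therefore still be computed with blocks of order $O(n+r)$.

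## 3. Quadratic matrix programming: Permutation-invariant classes

**3.1. The least block order of an equivalent lifting.** For a convex set $K$, the *semidefinite extension degree* $\operatorname{sxdeg}K$ is the least $d\ge1$ such that $K$ is an affine image of the solution set of finitely many linear matrix inequalities of order at most $d$ [1]. The numbers of inequalities and auxiliary variables are unrestricted.

**Definition 3.1.** A *lifting* for $\mathcal L$ is a convex set $\mathcal F$ of pairs $(x,\ell)$, where $\ell$ is a linear functional on $\mathcal L$. It relaxes an instance by replacing each $x^THx$ with $\ell(H)$ and imposing $(x,\ell)\in\mathcal F$. It is *equivalent* if it gives the value of VSDR on every instance. Let $d(\mathcal L)$ be the least value of $\operatorname{sxdeg}\mathcal F$ over equivalent liftings.

VSDR, $\mathrm{MSDR}_2$, and the relaxations of §2 all have this form.

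**Definition 3.2.** A class is *admissible* if it is invariant under $X\mapsto\Pi X\Pi'$ for all permutation matrices $\Pi,\Pi'$, and it contains $\|X\|_F^2$ and $\|Xe\|^2+\|X^Te\|^2$.

Invariance means that the class does not depend on how rows and columns are labeled. Individual instances need have no symmetry. The two required forms lie in $\mathcal L_2$, and the classes $\mathcal L_2,\mathcal L_K,\mathcal L_C,\mathcal L_R$ are all admissible.

We use the following known facts, numbered as in the arXiv versions of the sources.

**Lemma 3.1.**

(i) (Scheiderer [12, Lemma 1.4].) *Affine images, affine preimages, and intersections with polyhedra do not increase* sxdeg.

(ii) ([12, Corollary 1.9].) *For convex $K$, the closure of $K$ and the cone $P_K$ of affine functions nonnegative on $K$ have degree at most $\operatorname{sxdeg}K$. Hence so do the dual cone $K^*$ and the closed conic hull $K^{**}$.*

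(iii) (Averkov [1, Corollary 4].) *The cone of nonnegative univariate polynomials of degree at most $2N-2$ has semidefinite extension degree $N$. Hence so does its dual, the cone of positive semidefinite Hankel matrices of order $N$.*

**Theorem 3.1.** *Let $n,r\ge4$.*

(i) *The block orders obtained in §2 are optimal:*

$$
\begin{aligned}
d(\mathcal L_2)&=\max\{n,r\}+1, & d(\mathcal L_K)&=n+r+\max\{n,r\}-1,\\
d(\mathcal L_C)&=3n+r-2, & d(\mathcal L_R)&=n+3r-2.
\end{aligned}
$$

(ii) *If an admissible class $\mathcal L$ is contained in none of $\mathcal L_K,\mathcal L_C,\mathcal L_R$, then*

$$
d(\mathcal L)\ge\frac{(n-1)(r-1)}{16}.
$$

**3.1.1. Proof of the main theorem.** We will restrict the forms of a class to smaller subspaces until they include all Hankel matrices of large order. For a space $\mathcal M$ of quadratic forms, let $\mathcal M_+$ be its cone of positive semidefinite forms, and put $s(\mathcal M)=\operatorname{sxdeg}\mathcal M_+$. By Lemma 3.1(i), $s$ is monotone under inclusion. Write $\mathcal M|_F$ for the space of restrictions to a subspace $F$.

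**Lemma 3.2.**

(i) *Let $\hat{\mathcal L}$ be the space of matrices $\left[\begin{smallmatrix}\beta&c^T\\c&H\end{smallmatrix}\right]$ with $H\in\mathcal L$. Then $d(\mathcal L)\ge s(\hat{\mathcal L})\ge s(\mathcal L)$.*

(ii) *If $\mathcal M$ contains a positive definite form and $F$ is the kernel of some $G\in\mathcal M_+$, then $s(\mathcal M)\ge s(\mathcal M|_F)$.*

*Proof.* (i) With no constraints, VSDR has a nonnegative value exactly when the matrix of the objective is positive semidefinite. For an equivalent lifting $\mathcal F$, the cone $\hat{\mathcal L}_+$ is therefore a linear preimage of $P_{\mathcal F}$. The cone $\mathcal L_+$ is its section by $c=0$, $\beta=0$.

(ii) If $H\in\mathcal M$ is positive definite on $F$, a Schur complement shows that $H+tG\succ0$ for large $t$. So the image of $\mathcal M_+$ under restriction contains every positive definite form of $\mathcal M|_F$. Such forms exist, so the closure of this image is $(\mathcal M|_F)_+$. Apply Lemma 3.1. □

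The next lemma shows that Kronecker sums and diagonal forms together produce large Hankel matrices.

**Lemma 3.3.** *Let $a,b\ge2$. There is a Kronecker sum $L=I_b\otimes Q+P\otimes I_a\succeq0$ whose kernel $F$ lies in $E_b\otimes E_a$ and has dimension $\lceil a/2\rceil\lceil b/2\rceil$. In a suitable basis of $F$, every Hankel matrix of this order is the restriction of a diagonal form.*

*Proof.* Put $p=\lceil a/2\rceil$ and $q=\lceil b/2\rceil$. Define

$$
U_{ik}=\omega_i\,i^k\quad(1\le i\le a,\ 0\le k<p),\qquad \omega_i=\prod_{1\le j\le a,\ j\ne i}(i-j)^{-1}.
$$

The matrix $U$ has full column rank. The sum $\sum_i\omega_ii^k$ is a divided difference of order $a-1$ of a polynomial of degree $k\le a-2$. Hence $e^TU=0$. Moreover,

$$
\big(U^T\operatorname{Diag}(v)U\big)_{kl}=\sum_iv_i\omega_i^2\,i^{k+l}.
$$

Because $2p-1\le a$, the Vandermonde system for $v$ can be solved for any prescribed Hankel matrix of order $p$.

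Define $V\in\mathbb R^{b\times q}$ in the same way, and take $Q=I-UU^\dagger$ and $P=I-VV^\dagger$. The columns of $V\otimes U$ form a basis of $F$. In this basis, the restricted diagonal forms include all sums of Kronecker products of a Hankel matrix of order $q$ with one of order $p$. These are the matrices whose entry in position $(pk'+k,\,pl'+l)$ depends only on $(k'+l',\,k+l)$. Every Hankel matrix of order $pq$ has this property. □

We next describe the invariant spaces of forms on $W$. Consider four spaces of $n\times n$ matrices:

- $\mathsf I_n$, the multiples of the identity;
- $\mathsf D_n$, the diagonal matrices of trace zero;
- $\mathsf O_n$, the symmetric matrices with zero diagonal and zero row sums;
- $\mathsf A_n$, the skew-symmetric matrices with zero row sums.

The *word* $\xi\eta$ denotes the space of forms $(\xi_r\otimes\eta_n)|_W$. We use the nine words with letters in $\{\mathsf I,\mathsf D,\mathsf O\}$ and the word $\mathsf{AA}$.

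**Lemma 3.4.** *Under the hypotheses of Theorem 3.1(ii), $\mathcal L|_W$ contains all the words of at least one of the sets*

$$
\{\mathsf{OO}\},\quad\{\mathsf{AA}\},\quad\{\mathsf{OD},\mathsf{DO}\},\quad\{\mathsf{OI},\mathsf{DO}\},\quad\{\mathsf{OD},\mathsf{IO}\},\quad\{\mathsf{OI},\mathsf{IO},\mathsf{DD}\}. \tag{6}
$$

*Proof.* Restriction to $E_n$ is injective on $\mathsf I_n\oplus\mathsf D_n\oplus\mathsf O_n$. Indeed, a symmetric matrix whose form vanishes on $E_n$ equals $ue^T+eu^T$ for some $u$. If its off-diagonal part has zero row sums, then $(n-2)u+(e^Tu)e=0$, so $u=0$. Since $\dim\mathsf O_n\ge\binom n2-n$, the three spaces give all symmetric forms on $E_n$. The space $\mathsf A_n$ gives all skew-symmetric bilinear forms on $E_n$.

As representations of the symmetric group,

$$
\operatorname{Sym}^2E_n\cong[n]\oplus[n-1,1]\oplus[n-2,2],\qquad \Lambda^2E_n\cong[n-2,1,1]
$$

(Fulton and Harris [8, Exercise 4.19]). For $n\ge4$, these four summands are absolutely irreducible and pairwise nonisomorphic. The first two are $\mathsf I_n$ and $\mathsf D_n$, so the others are $\mathsf O_n$ and $\mathsf A_n$. Now

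$$
\operatorname{Sym}^2(E_r\otimes E_n)=(\operatorname{Sym}^2E_r\otimes\operatorname{Sym}^2E_n)\oplus(\Lambda^2E_r\otimes\Lambda^2E_n).
$$

Thus the ten words decompose the forms on $W$ into pairwise nonisomorphic irreducible representations of the product group. The invariant subspace $\mathcal L|_W$ is therefore a sum of words.

The kernel of restriction to $W$ is $\mathcal N$. Hence:

- $\mathcal L\subseteq\mathcal L_K$ exactly when each of its words contains $\mathsf I$;
- $\mathcal L\subseteq\mathcal L_C$ exactly when each of its words begins with $\mathsf I$ or $\mathsf D$;
- $\mathcal L\subseteq\mathcal L_R$ exactly when each of its words ends with $\mathsf I$ or $\mathsf D$.

Suppose that neither $\mathsf{OO}$ nor $\mathsf{AA}$ occurs. Then one of $\mathsf{OI},\mathsf{OD}$ occurs, and so does one of $\mathsf{IO},\mathsf{DO}$. If $\mathsf{OD}$ or $\mathsf{DO}$ occurs, we obtain a two-element set in (6). Otherwise $\mathsf{OI}$ and $\mathsf{IO}$ occur, and $\mathcal L\not\subseteq\mathcal L_K$ forces $\mathsf{DD}$. □

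Each set in (6) reproduces the setting of Lemma 3.3 with half as many rows and columns.

**Proposition 3.1.** *Let $a=\lfloor n/2\rfloor$ and $b=\lfloor r/2\rfloor$. If a space $\mathcal M$ of forms on $W$ contains $\mathsf{II}$ and the words of a set $\mathcal B$ in (6), then $s(\mathcal M)\ge\lceil a/2\rceil\lceil b/2\rceil$.*

*Proof. Step 1: a computation of order four.* Put

$$
\sigma_{\mathsf I}=I_2,\quad
\sigma_{\mathsf D}=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad
\sigma_{\mathsf O}=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
\sigma_{\mathsf A}=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad
g=\sum_{\xi\eta\in\mathcal B}\sigma_\xi\otimes\sigma_\eta .
$$

Each summand of $g$ is a symmetric involution of trace zero. Let $\lambda$ be the largest eigenvalue of $g$ and $N\subset\mathbb R^4$ its eigenspace. We claim that the form of each summand restricts to a multiple $\kappa_{\xi\eta}I_N$ of the identity on $N$, as follows.

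| $\mathcal B$ | $\lambda$ | $\kappa_{\xi\eta}$ |
|---|---|---|
| $\{\mathsf{OO}\}$ or $\{\mathsf{AA}\}$ | $1$ | $1$ |
| $\{\mathsf{OD},\mathsf{DO}\}$ | $2$ | $1,\ 1$ |
| $\{\mathsf{OI},\mathsf{DO}\}$ or $\{\mathsf{OD},\mathsf{IO}\}$ | $\sqrt2$ | $1/\sqrt2,\ 1/\sqrt2$ |
| $\{\mathsf{OI},\mathsf{IO},\mathsf{DD}\}$ | $\sqrt5$ | $2/\sqrt5,\ 2/\sqrt5,\ 1/\sqrt5$ |

The first row is immediate. In the second, both summands fix $(1,1,1,-1)^T$, so $\lambda=2$ and both fix $N$. In the third, the summands anticommute. Thus $g^2=2I$, and $ug+gu=2I$ for either summand $u$; restricting this identity to $N$ gives the claim. In the fourth, $g+I$ is nonnegative and irreducible, and $(1,\vartheta,\vartheta,1)^T$ with $\vartheta=(\sqrt5-1)/2$ is an eigenvector of $g$ for $\sqrt5$. It spans $N$ by the Perron–Frobenius theorem, and substitution gives the three values.

In every case, $\lambda>|\mathcal B|-1$ and all $\kappa_{\xi\eta}\ne0$.

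*Step 2: a positive semidefinite form in $\mathcal M$.* Write $\mathbb R^n=(\mathbb R^2\otimes\mathbb R^a)\oplus\mathbb R^{n-2a}$ and $F_n=\mathbb R^2\otimes E_a\subset E_n$. Let $\Pi=I_a-ee^T/a$. Define $\phi_\xi(S)\in\xi_n$ by

$$
\begin{aligned}
\phi_{\mathsf I}(I_a)&=I_n,\\
\phi_{\mathsf D}(S)&=(\sigma_{\mathsf D}\otimes S)\oplus0&&\text{for diagonal }S,\\
\phi_\xi(S)&=(\sigma_\xi\otimes\Pi S\Pi)\oplus0&&\text{for }S\in\mathcal S^a,\ \xi\in\{\mathsf O,\mathsf A\}.
\end{aligned}
$$

In each case, the bilinear form of $\phi_\xi(S)$ restricts to $\sigma_\xi\otimes S|_{E_a}$ on $F_n$. Make the same definitions for $r$ and $b$, and set

$$
G=\sum_{\xi\eta\in\mathcal B}\phi_\xi(I_b)\otimes\phi_\eta(I_a).
$$

Every summand has norm at most one and preserves the four subspaces

$$
F_r\otimes F_n,\qquad F_r^\perp\otimes F_n,\qquad F_r\otimes F_n^\perp,\qquad F_r^\perp\otimes F_n^\perp .
$$

On the first, identified with $\mathbb R^4\otimes E_b\otimes E_a$, the matrix $G$ acts as $g\otimes I$.

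On each of the other three, some summand vanishes, because $\mathcal B$ has a word that begins with $\mathsf O$ or $\mathsf A$ and a word that ends with $\mathsf O$ or $\mathsf A$. There $G$ has norm at most $|\mathcal B|-1<\lambda$. Consequently $(\lambda I-G)|_W\in\mathcal M_+$, and its kernel is $F'=N\otimes E_b\otimes E_a$.

*Step 3: restriction.* For $\xi\eta\in\mathcal B$, the form $\phi_\xi(S')\otimes\phi_\eta(S)$ restricts on $F'$ to

$$
\kappa_{\xi\eta}\,I_N\otimes(S'\otimes S)|_{E_b\otimes E_a}.
$$

A factor may be any symmetric matrix if its letter is $\mathsf O$ or $\mathsf A$, any diagonal matrix if its letter is $\mathsf D$, and the identity if its letter is $\mathsf I$. For each set in (6), the permitted products $S'\otimes S$ therefore span a space that contains all Kronecker sums and all diagonal matrices.

Let $\mathcal H$ be the span of the Kronecker sums and diagonal matrices, restricted to $E_b\otimes E_a$. We have shown that $\mathcal M|_{F'}\supseteq I_N\otimes\mathcal H$. With $F$ as in Lemma 3.3, two applications of Lemma 3.2(ii), followed by Lemma 3.1(iii), give

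$$
s(\mathcal M)\ge s(\mathcal M|_{F'})\ge s(\mathcal H)\ge s(\mathcal H|_F)\ge\lceil a/2\rceil\lceil b/2\rceil.\qquad\square
$$

*Proof of Theorem 3.1.* (i) The upper bounds are Theorem 2.1 and Proposition 2.1. For the lower bounds, we apply Lemma 3.2 to $\hat{\mathcal L}$ in the coordinates $(w,T)$. Let $t_j$ be the columns of $T$.

For $\mathcal L_2$ and $\mathcal L_K$, the space $\hat{\mathcal L}$ consists of all bordered Kronecker sums, with $(k,p,q)$ equal to $(1,n,r)$ and $(n+r,n-1,r-1)$, respectively. It contains $\sum_{j\ge2}\|t_j\|^2$. On the kernel of this form, it restricts to all forms in $(w,t_1)$. Thus $d(\mathcal L)\ge k+p$ by Lemma 3.1(iii). Using rows gives $d(\mathcal L)\ge k+q$.

For $\mathcal L_C$, use the form $\sum_{j\ge4}\|t_j-t_{j-1}\|^2$. Its kernel has coordinates $(w,t_1,t_2)$. By (5), the restricted space has an arbitrary border, and its $(t_1,t_2)$ part is any symmetric $2\times2$ block matrix with symmetric blocks. It therefore contains every Hankel matrix of order $n+r+2(n-1)$. Transposition handles $\mathcal L_R$.

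(ii) The form $\|Xe\|^2+\|X^Te\|^2\in\mathcal L_+$ has kernel $W$. Lemmas 3.2 and 3.4 and Proposition 3.1 give

$$
d(\mathcal L)\ge s(\mathcal L|_W)\ge\frac{\lfloor n/2\rfloor\lfloor r/2\rfloor}{4}\ge\frac{(n-1)(r-1)}{16}.\qquad\square
$$

**Remark 3.1.** The class $\mathcal L_2$ has the words $\mathsf{OI}$ and $\mathsf{IO}$, so it lies in neither $\mathcal L_C$ nor $\mathcal L_R$. As $\min\{n,r\}\to\infty$, $\mathcal L_K$ is thus the unique largest permutation-invariant class containing $\mathcal L_2$ with block order $o(nr)$.

**Remark 3.2.** Part (ii) remains true if equivalence is required only for instances with the single constraint $\|X\|_F^2\le1$, where both Slater conditions hold. Indeed, $\mathcal L_+$ is then the set of $H$ such that $\ell(H)\ge0$ on $\mathcal F\cap\{\ell(I)\le1\}$. Hence $\operatorname{sxdeg}\mathcal F\ge s(\mathcal L)$ still holds.

**3.2. An extension to relaxations built for fixed data.** A lifting serves a whole class, whereas relaxations such as that of [4] are built from the given matrices. We now allow this dependence.

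Fix $H$ and a system of quadratic equations that includes $x_i^2=x_i$ for all $i$. Let $\mu(c)$ be the value of VSDR for the objective $x^THx+2c^Tx$. A *reformulation* is a convex set $\mathcal F$ such that

$$
\mu(c)=\inf\{t+2c^Tx:\ (x,t)\in\mathcal F\}\qquad\text{for all }c.
$$

It may depend in any way on $H$ and on the constraints.

Suppose that $H$ vanishes outside a principal submatrix $H_J\in\mathcal S^J$. For a subspace $\mathcal G\subseteq\mathcal S^J$, put

$$
\mathcal T(\mathcal G)=\{(\operatorname{diag}\Gamma,t):\ \Gamma\in\mathcal G,\ \Gamma\succeq0,\ t\ge H_J\cdot\Gamma\}.
$$

**Lemma 3.5.** *Let $I\in\mathcal G$. Suppose that every $\Gamma\in\mathcal G$ with $\Gamma\succeq(\operatorname{diag}\Gamma)(\operatorname{diag}\Gamma)^T$ equals $Y_J$ for some feasible $(x,Y)$. Then there is a convex cone $\mathcal T$ with*

$$
\mathcal T(\mathcal G)\subseteq\mathcal T\subseteq\mathcal T(\mathcal S^J)
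$$

*such that $\operatorname{sxdeg}\mathcal T\le\operatorname{sxdeg}\mathcal F$ for every reformulation $\mathcal F$.*

*Proof.* The feasible set of VSDR is nonempty by the hypothesis with $\Gamma=0$. It is compact because $\operatorname{diag}Y=x$. Therefore

$$
\mathcal E=\{(x,t):\ t\ge H\cdot Y\text{ for some feasible }(x,Y)\}
$$

is the epigraph of a closed proper convex function.

The set $\mathcal V=\{(c,\gamma):\gamma\le\mu(c)\}$ is an affine preimage of $P_{\mathcal F}$. A point $(x,t)$ lies in $\mathcal E$ exactly when $t+2c^Tx\ge\gamma$ for all $(c,\gamma)\in\mathcal V$. So $\mathcal E$ is an affine preimage of $P_{\mathcal V}$. Let $\mathcal T$ be the closed conic hull of the projection of $\mathcal E$ onto $(x_J,t)$. Lemma 3.1 gives $\operatorname{sxdeg}\mathcal T\le\operatorname{sxdeg}\mathcal F$.

The cone $\mathcal T(\mathcal S^J)$ contains this projection. It is closed, since positive semidefinite matrices with bounded diagonals are bounded. This proves the second inclusion.

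For the first, let $\Gamma\in\mathcal G$ be positive definite and $t\ge H_J\cdot\Gamma$. For small $\varepsilon>0$ the hypothesis applies to $\varepsilon\Gamma$, so $(\operatorname{diag}\Gamma,t)\in\mathcal T$. For singular $\Gamma$, apply this to $\Gamma+\eta I$ and $t+\eta\operatorname{trace}H_J$, and let $\eta\downarrow0$. □

**3.2.1. Binary quadratic matrix programs.**

**Proposition 3.2.** *For $n,r\ge2$ there are $Q$ and $P$ such that every reformulation of VSDR for*

$$
\min\{\operatorname{trace}(X^TQX)+\operatorname{trace}(XPX^T)+2C\cdot X:\ X_{ij}^2=X_{ij}\ \ \forall i,j\}
$$

*has semidefinite extension degree at least $\lceil n/2\rceil\lceil r/2\rceil$.*

*Proof.* Take $H=L$ and $F$ from Lemma 3.3, with $(a,b)=(n,r)$. Apply Lemma 3.5 with all indices in $J$ and $\mathcal G=\mathcal S^J$. The section of $\mathcal T$ by $t=0$ is

$$
\{\operatorname{diag}\Gamma:\ \Gamma\succeq0,\ \operatorname{range}\Gamma\subseteq F\}.
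$$

Its dual is $\{v:\operatorname{Diag}(v)|_F\succeq0\}$. The image of this dual under $v\mapsto\operatorname{Diag}(v)|_F$ has the positive semidefinite Hankel cone of order $\dim F$ as a linear section. Apply Lemma 3.1. □

**3.2.2. Quadratic assignment problem.** QAP minimizes $\operatorname{trace}(AXBX^T)+2C\cdot X$ over $n\times n$ permutation matrices. We consider VSDR for the equations $X_{ij}^2=X_{ij}$ together with any selection of the following:

- the assignment equations $Xe=X^Te=e$ and their products with affine functions;
- the orthogonality equations $XX^T=X^TX=I$;
- the *gangster* equations $X_{ij}X_{ik}=X_{ji}X_{ki}=0$ for $j\ne k$.

This covers the basic and gangster relaxations of [15]. It does not cover the inequalities $Y\ge0$.

**Theorem 3.2.** *Let $n\ge85$ and $p=\lfloor(n-5)/10\rfloor$. There are $A,B\in\mathcal S^n$ such that, for each selection above, every reformulation $\mathcal F$ satisfies*

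$$
\operatorname{sxdeg}\mathcal F>\frac{p(p-7)}2=\frac{n^2}{200}-O(n).
$$

*Proof.* Put $q=p+1$, $\delta=\lfloor(pq-1)/4\rfloor$, and $\delta_0=\delta-2p+1$. Then $2\delta_0+1>p(p-7)/2$. We will obtain from $\mathcal F$ the cone of nonnegative trigonometric polynomials of degree at most $2\delta_0$.

*Step 1: evaluation by two Kronecker products.* Following the prime-factor indexing of Good [9], put $\theta_{ij}=2\pi(i/p+j/q)$ for $i\in\mathbb Z_p$ and $j\in\mathbb Z_q$. These are $pq$ distinct points modulo $2\pi$.

Write $\operatorname{cas}=\cos+\sin$. A real trigonometric polynomial of degree at most $\delta$ has the form

$$
f(\theta)=\sum_{|m|\le\delta}w_m\operatorname{cas}(m\theta).
$$

Store $w_m$ in position $(m\bmod p,\ m\bmod q)$ of a $p\times q$ matrix $w$. These positions are distinct; call their set $S$. The identity $\operatorname{cas}(\alpha+\beta)=\cos\alpha\operatorname{cas}\beta+\sin\alpha\operatorname{cas}(-\beta)$ gives

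$$
(f(\theta_{ij}))_{i,j}=L_1wR_1^T+L_2wR_2^T, \tag{7}
$$

where

$$
L_1=\big(\cos\tfrac{2\pi ik}p\big),\quad L_2=\big(\sin\tfrac{2\pi ik}p\big),\quad R_1=\big(\operatorname{cas}\tfrac{2\pi jl}q\big),\quad R_2=\big(\operatorname{cas}\tfrac{-2\pi jl}q\big).
$$

The discrete orthogonality relations give $L_1^TL_2=0$ and $R_1^TR_1=R_2^TR_2=qI$.

*Step 2: the data.* For a block-diagonal matrix $y=\operatorname{Diag}(z,u_1,u_2,v_1,v_2)$ with $p\times q$ blocks, define

$$
\psi(y)=\|z-L_1(u_1-u_2)R_1^T-L_2(v_1-v_2)R_2^T\|_F^2+\|u_1-v_1\|_F^2+\|u_2-v_2\|_F^2 .
$$

Call the blocks $y_1,\dots,y_5$ and expand. Since $L_1^TL_2=0$, the first square has no terms that couple a $u$-block with a $v$-block. Since $R_k^TR_k=qI$, the terms in any single block $y_\alpha$ combine into one term $\operatorname{trace}(A_{\alpha\alpha}y_\alpha y_\alpha^T)$. Each pair of blocks thus contributes a single Kronecker product:

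$$
\psi(y)=\sum_{\alpha,\beta}\operatorname{trace}(A_{\alpha\beta}y_\beta B_{\beta\alpha}y_\alpha^T),\qquad A_{\beta\alpha}=A_{\alpha\beta}^T,\quad B_{\beta\alpha}=B_{\alpha\beta}^T .
$$

Assemble these blocks into $A$ and $B$, and pad with zeros to order $n$. Then $\operatorname{trace}(AXBX^T)$ depends only on the leading $5p\times5q$ submatrix $y$ of $X$. It equals $\psi(y)$ when $y$ is block diagonal. Let $J$ be the set of all positions in this submatrix.

*Step 3: the hypothesis of Lemma 3.5.* Let $\mathcal G$ consist of the matrices in $\mathcal S^J$ that vanish at each pair of distinct positions in a common row or column. Let $\Gamma\in\mathcal G$ satisfy $\Gamma\succeq(\operatorname{diag}\Gamma)(\operatorname{diag}\Gamma)^T$. Take a random $5p\times5q$ matrix $y$ with mean $\operatorname{diag}\Gamma$ and second-moment matrix $\Gamma$, and set

$$
X=\begin{bmatrix}y&I-\operatorname{Diag}(ye)\\I-\operatorname{Diag}(y^Te)&y^T\end{bmatrix}\oplus I_{n-5p-5q}.
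$$

The assignment equations hold identically. The gangster equations hold in expectation because $\Gamma\in\mathcal G$ and

$$
\mathbb E\Big[y_{ij}\Big(1-\sum_ky_{ik}\Big)\Big]=\mathbb Ey_{ij}-\mathbb Ey_{ij}^2=0,
$$

with the same computation for columns. Together these imply $\mathbb EX_{ij}^2=\mathbb EX_{ij}$ and $\mathbb EXX^T=\mathbb EX^TX=I$. So the first and second moments of $X$ are feasible for VSDR, and Lemma 3.5 supplies a cone $\mathcal T$.

*Step 4: a cone of nonnegative polynomials.* Regard the first component of a point of $\mathcal T$ as a $5p\times5q$ matrix. Let $\Omega$ be the set of trigonometric polynomials $\sigma$ of degree at most $2\delta_0$ for which some $(D,0)\in\mathcal T$ has the following form: $D$ is block diagonal, its first block is $(\sigma(\theta_{ij}))$, and its other blocks are supported on $S$. Then $\Omega$ is a convex cone with $\operatorname{sxdeg}\Omega\le\operatorname{sxdeg}\mathcal F$.

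Let $\sigma\in\Omega$. Since $\mathcal T\subseteq\mathcal T(\mathcal S^J)$, there is a random $y$ with $\mathbb Ey_{ij}^2=D_{ij}$ whose expected quadratic cost is at most zero. The zeros of $D$ force the corresponding entries of $y$ to vanish almost surely. Hence $\psi(y)=0$ almost surely.

By (7), $z=(f(\theta_{ij}))$ for a random $f$ of degree at most $\delta$. So $\sigma$ and $\mathbb Ef^2$ have degree at most $2\delta$ and agree at $pq>4\delta$ points. They are equal, and thus $\sigma\ge0$.

*Step 5: $\Omega$ contains all squares.* The function

$$
K(\theta)=\Big|\sum_{k=0}^{p-1}\exp(\mathrm ik\theta)\Big|^2\,\Big|\sum_{k=0}^{q-1}\exp(\mathrm ik\theta)\Big|^2=\sum_{k=0}^{2p-1}\gamma_k\cos k\theta
$$

has coefficients $\gamma_k\ge0$. With independent standard normal variables $\zeta_k,\zeta_k'$, put

$$
g(\theta)=\sum_k\sqrt{\gamma_k}\,(\zeta_k\cos k\theta+\zeta_k'\sin k\theta).
$$

Then $\mathbb E\,g(\theta)g(\theta')=K(\theta-\theta')$. This vanishes for distinct nodes $\theta_{ij}$ in a common row or column.

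Let $h$ have degree at most $\delta_0$. Then $f=hg$ has degree at most $\delta$. Let $w$ be its coefficient matrix, and put $z=(f(\theta_{ij}))$. For large $\rho$, take an independent centered random matrix $\nu$, supported on $S$, whose covariance on $S$ is $\rho I-\frac14\mathbb E[\operatorname{vec}(w)\operatorname{vec}(w)^T]$. Set

$$
u_1=v_1=\nu+w/2,\qquad u_2=v_2=\nu-w/2 .
$$

Each of these blocks has second-moment matrix $\rho I$ on $S$. Hence the second-moment matrix of $y=\operatorname{Diag}(z,u_1,u_2,v_1,v_2)$ lies in $\mathcal G$. Also, $\psi(y)=0$ and $\mathbb Ez_{ij}^2=K(0)h(\theta_{ij})^2$. Since $\mathcal T(\mathcal G)\subseteq\mathcal T$ and $K(0)>0$, we obtain $h^2\in\Omega$.

Finally, $\sigma\mapsto(1+s^2)^{2\delta_0}\sigma(2\arctan s)$ maps the trigonometric polynomials of degree at most $2\delta_0$ bijectively onto the polynomials of degree at most $4\delta_0$. It preserves nonnegativity and maps the squares $h^2$ onto all squares in that space. Nonnegative univariate polynomials are sums of squares, so by Steps 4 and 5 the image of $\Omega$ is the whole nonnegative cone. Lemma 3.1(iii) gives $\operatorname{sxdeg}\Omega=2\delta_0+1$. □

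## 4. Conclusion

The equivalence theorem of [5] holds without a constraint qualification and extends from $\mathcal L_2$ to $\mathcal L_K$. When both dimensions are large, the admissible classes with small blocks are exactly those contained in $\mathcal L_K$, $\mathcal L_C$, or $\mathcal L_R$. Within this setting, Kronecker-sum structure and chordal sparsity, each with a border, account for every equivalent matrix lifting. For suitable QAP matrices $A$ and $B$, no lifting with blocks of order $o(n^2)$ reproduces the basic or gangster bound for all linear costs.

Our lower bounds concern exact equality of bounds and do not rule out good small approximations. We have not optimized the constants $1/16$ and $1/200$, so these separations are asymptotic. We leave open whether Theorem 3.2 holds for the doubly nonnegative relaxation, and which classes have small blocks when only the rows may be permuted.
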